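# NEAR-MINIMAX ISOTONIC REGRESSION ON EVERY FINITE PARTIAL ORDER WITHOUT INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every partial order on $n$ points, we construct a polynomial-time estimator of a nondecreasing function with values in $[0,V]$. Under any centered uncorrelated errors of variance $\sigma^2$, its mean squared error is at most $C\log(en)$ times the minimax risk for independent $N(0,\sigma^2)$ errors. When $V$ is comparable to $\sigma$, the same holds in $\ell_p$ for $1<p<3$, and in weak $\ell_p$ the logarithm disappears, with a constant independent of the order. The last statement fails at $p=3$. Least squares does not share these properties: under uncorrelated errors it loses a factor of exact order $(\log n)^{4/3}$ in mean squared error on a chain, and a power of $n$ on grids of every fixed dimension $d\ge2$. Our estimator also adapts, up to logarithms, to unknown moment and dependence exponents.

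*Key words and phrases.* Isotonic regression, partial order, uncorrelated errors, minimax risk, least squares estimator.

## 1. Introduction

This paper asks how much of the accuracy of isotonic regression is due to independence of the errors. We show that, for minimax risk, almost none of it is, whatever the order on the design points.

Let $(T,\preceq)$ be a partially ordered set with $n$ points. We observe one response at each point,

$$y(x)=f(x)+\varepsilon(x),\qquad x\in T,\tag{1.1}$$

where $f$ belongs to the class $\mathcal F_V$ of nondecreasing functions from $T$ to $[0,V]$. We call the errors *uncorrelated* if

$$E\varepsilon=0,\qquad \operatorname{Cov}(\varepsilon)=\sigma^2I.\tag{1.2}$$

These are the assumptions of the Gauss–Markov theorem. For an estimator $\tilde f$, define the expected number of large errors, the weak $\ell_p$ risk and the $\ell_p$ risk by

$$\begin{aligned}
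N_t(\tilde f,f)&=\sum_xP\{|\tilde f(x)-f(x)|\ge t\},\\
W_p(\tilde f,f)&=\sup_{t>0}t^pN_t(\tilde f,f),\\
R_p(\tilde f,f)&=\sum_xE|\tilde f(x)-f(x)|^p.
\end{aligned}\tag{1.3}$$

Let $N_t^*$, $W_p^*$ and $R_p^*$ be their minimax values over $\mathcal F_V$ for i.i.d. $N(0,\sigma^2)$ errors. In Sections 2 and 3, we construct an estimator $\hat f$ such that, for every order, all $V,\sigma>0$ and all uncorrelated errors,

$$\sup_{f\in\mathcal F_V}R_2(\hat f,f)\le C\log(en)\,R_2^*.\tag{1.4}$$

If $V$ and $\sigma$ are comparable, say $\sigma\le V\le2\sigma$, then also

$$\sup_{f\in\mathcal F_V}W_p(\hat f,f)\le C_pW_p^*,\qquad1<p<3.\tag{1.5}$$

Thus, in weak $\ell_p$, Gaussian errors are least favorable among all uncorrelated errors, up to a constant depending only on $p$. No estimator satisfies (1.5) at $p=3$. We do not know whether the logarithm in (1.4) is ever needed.

The least squares estimator (LSE) cannot replace $\hat f$. For $V=\sigma=1$, the worst-case mean squared errors $R_2/n$ have the following orders.

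| Order | Minimax, Gaussian errors | $\hat f$, uncorrelated errors | LSE, uncorrelated errors |
|---|---|---|---|
| Chain | $n^{-2/3}$ | $n^{-2/3}$ | $n^{-2/3}(\log n)^{4/3}$ |
| Grid, fixed $d\ge3$ | $n^{-1/d}$ | $n^{-1/d}$ | at least $n^{-2/(3d)}$ |

Monotonicity matters as well. Bounded unimodal functions and functions of bounded variation on a chain also have Gaussian rate $n^{-2/3}$. Under (1.2), no estimator does better than $n^{-1/2}$ over either class.

Our starting point is Zhang (2002), who bounded the risk of the LSE on a chain by counting the points at which a local average is too biased. His bounds allow general losses and dependent errors. They give the cube-root rate for $p<3$ under independence. For uncorrelated errors they contain the extra logarithm shown in the table.

Grids with Gaussian errors were studied by Chatterjee, Guntuboyina and Sen (2018) and Han, Wang, Chatterjee and Samworth (2019). Closest to our work, Deng and Zhang (2020) carried the counting argument to block estimators on graphs. Their general bound involves moments of maxima of block averages, which they evaluated for lattice and random designs under independence. Neykov (2023) characterized the Gaussian minimax squared error over bounded convex sets by local entropy. Results for particular kinds of dependence include Anevski and Hössjer (2006) for stationary errors, Soloff, Guntuboyina and Pitman (2019) for exchangeable errors, and Fokianos, Leucht and Neumann (2020) for multivariate time series. Baraud (2026) treats independent heteroscedastic errors on a chain, and also finds a contrast with unimodal least squares. We know of no earlier comparison of the minimax risks under (1.2) and under normality for general orders.

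Under (1.2), each fixed average has the right variance, but a maximum over many averages need not be small. We therefore select only $O(\log n)$ averages for each point, before seeing the data. A minimax argument shows that one selection serves all monotone functions at once. A sampling argument then converts the count of badly served points into a Gaussian lower bound. Section 4 treats stronger dependence and general loss. Sections 5 and 6 contain the negative results.

Throughout, $c$ and $C$ are positive constants depending only on their subscripts, and $\langle u,v\rangle=\sum_xu(x)v(x)$. Every point counts as its own predecessor and successor.

## 2. Risk bounds for an iterated median estimator

Let $J=\lfloor\log_2n\rfloor$. For $x\in T$ and $0\le j\le J$, let $w^-_{j,x}$ be a probability vector on the predecessors of $x$, and $w^+_{j,x}$ a probability vector on its successors. All entries are required to be at most $2^{-j}$. For $j=0$, both are the unit mass at $x$. Put

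$$\bar y_j^\pm(x)=\langle w^\pm_{j,x},y\rangle,\qquad b_j^\pm(x)=\pm\{\langle w^\pm_{j,x},f\rangle-f(x)\}\ge0.$$

If $x$ has fewer than $2^j$ successors or predecessors, the corresponding vector does not exist, and we set $\bar y_j^\pm(x)=\pm\infty$ and $b_j^\pm(x)=\infty$. Define

$$\begin{aligned}
Z_0(x)&=y(x),\\
Z_j(x)&=\operatorname{median}\{\bar y_j^-(x),Z_{j-1}(x),\bar y_j^+(x)\},\qquad1\le j\le J,\\
\hat f(x)&=\operatorname{median}\{0,Z_J(x),V\}.
\end{aligned}\tag{2.1}$$

The estimator does not use $\sigma$, and it uses $V$ only in the final truncation. It need not be monotone. One-sided averages are familiar from Dümbgen (2003) and Cai, Low and Xia (2013), and comparison across scales from Lepski (1990). The difficulty on a general order is the choice of weights.

A *$k$-coloring* is a nondecreasing map $\chi:T\to\{0,1,\dots,\lfloor k\rfloor\}$. For real $m>0$ and $k\ge1$, let

$$\gamma^-(m,k)=\max_\chi\#\big\{x:\ \chi(x)\ge1,\ \#\{z\preceq x:\chi(z)=\chi(x)\}\le m\big\}.\tag{2.2}$$

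Let $\gamma^+$ be the same quantity for the reversed order, and put $\gamma=\gamma^-\vee\gamma^+$. This function is nondecreasing in both arguments and vanishes for $m<1$. Finally, let

$$\xi_j(x)=\max\{|\langle w^\pm_{i,x},\varepsilon\rangle|:j\le i\le J\},\tag{2.3}$$

where the maximum is over both signs and all vectors that exist. An empty maximum is zero.

**THEOREM 2.1.** *The weights can be chosen from the order alone, in time polynomial in $n$, so that for each sign*

$$\#\{x:b_j^\pm(x)>V/k\}\le11\,\gamma(2^j,k)\tag{2.4}$$

*for all $V>0$, $f\in\mathcal F_V$, $0\le j\le J$ and integers $k\ge1$. Moreover, for arbitrary errors and all $x$ and $j$,*

$$-b_j^-(x)-\xi_j(x)\le\hat f(x)-f(x)\le b_j^+(x)+\xi_j(x).\tag{2.5}$$

From now on, $\hat f$ uses weights satisfying (2.4). On a chain, $\gamma(m,k)\le mk$ and we may average over the $2^j$ nearest points on each side. In that case, (2.4) is a version of the counting inequality following (3.4) in Zhang (2002).

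To describe the risks, we need a second combinatorial quantity. A set $S\subseteq T$ is *convex* if $x\preceq v\preceq z$ and $x,z\in S$ imply $v\in S$. For real $m,k\ge1$, an *$(m,k)$-packing* is a family of disjoint convex sets, called cells, with the following properties:

- Each cell $S$ has at most $m$ points and a label $\ell(S)\in\{1,\dots,\lfloor k\rfloor\}$.
- If $x\preceq z$ lie in different cells $S$ and $S'$, then $\ell(S)<\ell(S')$.

Let $\kappa(m,k)$ be the largest number of points covered by an $(m,k)$-packing. For integer $k$, $\kappa(1,k)$ is the largest size of a union of $k$ antichains, studied by Greene and Kleitman (1976). Set

$$\tau=\sigma\wedge\frac V2,\qquad m_t=\frac{\sigma^2}{t^2},\qquad k_t=\frac V{2t},\qquad K(t)=\kappa(m_t,k_t)\quad(0<t\le\tau).\tag{2.6}$$

Our upper bounds need only the following consequence of (1.2):

$$E\Big(\sum_{x\in A}\varepsilon(x)\Big)^2\le\sigma^2|A|\qquad\text{for all }A\subseteq T.\tag{2.7}$$

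**THEOREM 2.2.** *Let $0<t\le\tau$. Then $N_t^*\ge K(t)/7$, and under* (2.7),

$$\sup_{f\in\mathcal F_V}N_t(\hat f,f)\le C\log(en)K(t).\tag{2.8}$$

**THEOREM 2.3.** *Let $1<p<3$, and put*

$$\rho_p=\sup_{0<t\le\tau}t^pK(t),\qquad a_1=(1\vee V/\sigma)^{(p-2)_+},\qquad a_2=\log\{e(n\wedge m_\tau)\}.$$

*Then $R_p^*\ge W_p^*\ge\rho_p/7$. Under* (2.7), *for every $f\in\mathcal F_V$,*

$$W_p(\hat f,f)\le C_pa_1a_2\,\rho_p,\qquad R_p(\hat f,f)\le C_pa_1\log(en)\,\rho_p.\tag{2.9}$$

We have $a_1=1$ for $p\le2$, and $a_2\le\log(4e)$ for $V\ge\sigma$. Hence Theorem 2.3 implies (1.4) and (1.5). Proposition 6.1 shows that no estimator avoids the logarithm in (2.8).

**REMARK 2.1.** Suppose $\sigma\le V\le2\sigma$ and $1<p-\eta<p+\eta<3$. Integrating the smaller of the two weak bounds at $p\pm\eta$ gives

$$R_p(\hat f,f)\le C_{p,\eta}(\rho_{p-\eta}\rho_{p+\eta})^{1/2}.$$

So the logarithm is also absent from the $\ell_p$ risk whenever a single $t$ attains both $\rho_{p-\eta}$ and $\rho_{p+\eta}$ up to constants.

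Both theorems rest on the inequality

$$N_t(\hat f,f)\le C\sum_{u=0}^\infty2^{-u}\gamma(2^um_t,5k_t),\qquad0<t\le\tau,\tag{2.10}$$

which is proved under (2.7) in Section 3. It is often easy to evaluate directly.

**EXAMPLE 2.1** (Grids). Let $T=\{1,\dots,\nu\}^d$ with the coordinatewise order, so that $n=\nu^d$. Fix $d$, $V$, $\sigma$ and $1\le p<3$. Under (2.7), uniformly over $\mathcal F_V$,

$$\frac{R_p(\hat f,f)}n=\begin{cases}O(n^{-p/(d+2)}),&p<1+2/d,\\O(n^{-1/d}\log n),&p=1+2/d,\\O(n^{-1/d}),&p>1+2/d.\end{cases}\tag{2.11}$$

Apart from the logarithm in the middle case, these rates match the Gaussian lower bounds in Proposition 1 of Deng and Zhang (2020).

To verify (2.11), cover $T$ by at most $d\nu^{d-1}$ lines of direction $(1,\dots,1)$. The $r$th point of a given color on such a line has at least $r^d$ predecessors of that color. Thus $\gamma(m,k)\le n\min\{1,dkm^{1/d}/\nu\}$, and (2.10) bounds $N_t/n$ by a constant multiple of

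$$\sum_{u\ge0}2^{-u}\min\{1,(2^u/n)^{1/d}t^{-1-2/d}\}.$$

Integrate against $pt^{p-1}dt$ over $(0,\tau]$. If $p<1+2/d$, the $u$th term contributes $O(2^{-u}(2^u/n)^{p/(d+2)})$, which is summable. Otherwise $d\ge2$, so we may sum over $u$ first, and the other two cases follow. Since $|\hat f-f|\le V$, the full risk is at most $(V/\tau)^p$ times this integral.

**EXAMPLE 2.2** (Binary covariates). Let $T=\{0,1\}^d$, $V=\sigma=1$ and $\omega=\binom d{\lfloor d/2\rfloor}$. The top of a chain of $r$ points of one color has at least $2^{r-1}$ predecessors of that color. So for $m\ge1$, the points of each color counted in (2.2) form a union of at most $1+\log_2m$ antichains. Sperner's theorem gives $\gamma(m,k)\le k\omega(1+\log_2m)$. By (2.10), $N_t\le C\omega t^{-1}\log(e/t)$ for $t\le1/2$, while $K(1/2)\ge\omega$. The minimax mean squared error is therefore of order $\omega/n\asymp d^{-1/2}$, both under normality and under (1.2), with absolute constants.

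## 3. Proofs of Theorems 2.1–2.3

The proofs use three combinatorial lemmas from the Appendix. Choosing one structure for all inputs by duality is an idea familiar from oblivious routing [Räcke (2008)]. Our way of combining the solutions for different $k$ resembles that of Goel and Post (2012).

**PROOF OF THEOREM 2.1.** By symmetry and scaling, it suffices to construct the vectors $w^-_{j,x}$ for $V=1$. The bias is zero for $j=0$. Fix $m=2^j\ge2$, and let $T_m$ be the set of points with at least $m$ predecessors. The constant coloring $\chi=1$ shows that

$$|T\setminus T_m|\le\gamma(m,1).\tag{3.1}$$

*Step 1: one function and one $k$.* Fix $f\in\mathcal F_1$ and an integer $k\ge1$. For $x\in T_m$, let $\mu(x)$ be the $m$th largest value of $f$ among the predecessors of $x$, counted with multiplicity.

Let $U$ be uniform on $[0,1)$. Then $\chi=\lfloor kf+U\rfloor$ is a $k$-coloring. With probability $\min\{1,k(f(x)-\mu(x))\}$, we have $\chi(x)>\lfloor k\mu(x)+U\rfloor$. On this event $\chi(x)\ge1$, and every predecessor $z$ of the same color has $f(z)>\mu(x)$. There are fewer than $m$ such predecessors, so $x$ is counted in (2.2). Taking expectations gives

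$$\sum_{x\in T_m}\min\{1/k,\ f(x)-\mu(x)\}\le\gamma(m,k)/k.\tag{3.2}$$

*Step 2: all functions and one $k$.* Consider the polytope of arrays $(g_x,v_x)_{x\in T_m}$ in which $0\le g_x\le1$ and $v_x$ is a vector on the predecessors of $x$ satisfying

$$0\le v_x(z)\le(1-g_x)/m,\qquad\sum_zv_x(z)=1-g_x.$$

Define

$$\Lambda(k)=\min_{(g,v)}\max_{f\in\mathcal F_1}\sum_{x\in T_m}\Big[\frac{g_x}k+\sum_{z\preceq x}v_x(z)\{f(x)-f(z)\}\Big].$$

The objective is affine in each of $(g,v)$ and $f$, so the minimum and maximum may be interchanged. For a given $f$, we may choose at each $x$ either $g_x=1$, or $g_x=0$ with $v_x$ uniform on $m$ predecessors having the largest values of $f$. Hence (3.2) gives

$$\Lambda(k)\le\gamma(m,k)/k.$$

Take a minimizer $(g,v)$ in the definition of $\Lambda(k)$. Let $G_k=\{x\in T_m:g_x>1/2\}$, and put $w_x^k=v_x/(1-g_x)$ for $x\in T_m\setminus G_k$. These are admissible weight vectors. All terms in the objective are nonnegative, so for every $f\in\mathcal F_1$,

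$$\frac{|G_k|}k+\sum_{x\in T_m\setminus G_k}\{f(x)-\langle w_x^k,f\rangle\}\le2\Lambda(k).\tag{3.3}$$

*Step 3: all $k$.* For $k\ge n$ we have $\gamma(m,k)=n$, and (2.4) is trivial. The function $\Lambda$ is nonincreasing. Let $k(1)=1$, and let $k(i+1)$ be the least $k\le n$ with $\Lambda(k)<\Lambda(k(i))/2$, stopping when there is none. For $x\in T_m$, put $w^-_{j,x}=w_x^{k(l)}$, where $l$ is the largest index with $x\notin G_{k(l)}$. If there is no such index, choose any admissible vector.

Given $k\le n$, let $i$ be the largest index with $k(i)\le k$. Then $\Lambda(k(i))\le2\Lambda(k)$. Each point of $T_m\setminus G_{k(i)}$ uses an index $l\ge i$. By (3.3),

$$\sum_{x\in T_m\setminus G_{k(i)}}b_j^-(x)\le2\sum_{l\ge i}\Lambda(k(l))\le4\Lambda(k(i))\le\frac{8\gamma(m,k)}k.$$

So at most $8\gamma(m,k)$ of these points have bias greater than $1/k$. Also $|G_{k(i)}|\le2k(i)\Lambda(k(i))\le2\gamma(m,k)$. Adding (3.1) proves (2.4).

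By duality, each $\Lambda(k)$ is the value of a linear program with $O(n^2)$ variables and constraints. The construction solves at most $2nJ$ such programs.

*Step 4: the pointwise bound.* The median of three numbers is at most the maximum of any two of them. Thus $Z_j\le\bar y_j^-\vee\bar y_j^+$, and $Z_i\le\bar y_i^-\vee Z_{i-1}$ for $i>j$. It follows that

$$Z_J(x)\le\bar y_j^+(x)\vee\max_{i\ge j}\bar y_i^-(x)\le f(x)+b_j^+(x)+\xi_j(x),$$

since averages of $f$ over predecessors of $x$ do not exceed $f(x)$. The lower bound is symmetric. Finally, $\hat f(x)$ lies between $Z_J(x)$ and $f(x)$, which gives (2.5). $\square$

We record three consequences that hold for arbitrary errors. Write $\Delta=\hat f-f$ and fix $0<t\le V/2$. Let $j^\pm(x)$ be the largest $j$ with $b_j^\pm(x)\le t/2$. These indices are deterministic, and (2.5) gives

$$\xi_{j^\pm(x)}(x)\ge|\Delta(x)|/2\qquad\text{on the event }\{\pm\Delta(x)\ge t\}.\tag{3.4}$$

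Next, for real $m\ge1$,

$$\#\{x:2^{j^\pm(x)}\le m\}\le11\gamma(2m,5k_t).$$

Indeed, choose $j$ with $m<2^j\le2m$. If $j\le J$, apply (2.4) with $k=\lceil4k_t\rceil\le5k_t$. If $j>J$, then $\gamma(2m,5k_t)=n$. For $\beta>0$, put

$$B_\beta(m,t)=\sum_{u\ge0}2^{-\beta u}\gamma(2^um,5k_t).$$

The preceding count gives

$$\sum_x\min\{1,(m2^{-j^\pm(x)})^\beta\}\le\sum_{u\ge0}2^{-\beta u}\#\{x:2^{j^\pm(x)}\le2^{u+1}m\}\le11\cdot4^\beta B_\beta(m,t).\tag{3.5}$$

Finally,

$$B_\beta(m,t)\le C_\beta\log(en)\sup_{\lambda\ge1}\lambda^{-\beta}\kappa(\lambda m,k_t).\tag{3.6}$$

To see this, call the supremum $M$, and note that $M\ge1$. Lemma A.1 and Lemma A.2, with $m_0=m$ and $\eta=\beta/2$, yield

$$\gamma(2^um,5k_t)\le C_\beta M\{2^{\beta u}+2^{\beta u/2}\log(en)\}.$$

Using this for $u\le\beta^{-1}\log_2n$, and $\gamma\le n$ for the remaining $u$, proves (3.6).

**PROOF OF THEOREM 2.2.** A probability vector with entries at most $2^{-j}$ is a convex combination of uniform distributions on sets of size $2^j$. Hence (2.7) gives $E\langle w^\pm_{j,x},\varepsilon\rangle^2\le\sigma^22^{-j}$. Bounding the squared maximum in (2.3) by a sum, we get $E\xi_j(x)^2\le4\sigma^22^{-j}$. By (3.4),

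$$E[\Delta(x)^2;\ \pm\Delta(x)\ge t]\le16\sigma^22^{-j^\pm(x)}.\tag{3.7}$$

In particular, $P\{\pm\Delta(x)\ge t\}\le16\min\{1,m_t2^{-j^\pm(x)}\}$. Now (3.5) gives $N_t(\hat f,f)\le CB_1(m_t,t)$, which is (2.10). By Lemma A.1, $\kappa(\lambda m_t,k_t)\le12\lambda K(t)$ for $\lambda\ge1$. Thus (3.6) proves (2.8).

For the lower bound we use the method of Assouad (1983). Take an $(m_t,k_t)$-packing covering $K(t)$ points, and let $f_\zeta$ be the functions in Lemma A.3. Changing the sign $\zeta_S$ changes the mean by $2t$ on $S$ and nowhere else. The two mean vectors are at Euclidean distance at most $2\sigma$.

For $x\in S$, no estimate is at distance less than $t$ from both values of $f_\zeta(x)$. By the Neyman–Pearson lemma, the two error probabilities average at least $\Phi(-1)>1/7$, where $\Phi$ is the standard normal distribution function. Averaging over $\zeta$ and summing over the covered points gives $N_t^*\ge K(t)/7$. $\square$

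**PROOF OF THEOREM 2.3.** The lower bounds follow from Theorem 2.2 and Markov's inequality.

For the upper bounds, fix $t\le\tau$ and put $\lambda_0=(t/\tau)^2=m_\tau/m_t$. For $\lambda\ge1$, the second inequality of Lemma A.1 gives

$$\kappa(\lambda m_t,k_t)\le6\kappa(\lambda^{2/3}m_t,\lambda^{1/3}k_t)=6K(t\lambda^{-1/3})\le6\rho_pt^{-p}\lambda^{p/3}.$$

For $\lambda_0\le\lambda\le1$, the first inequality of Lemma A.1 gives

$$\kappa(\lambda m_t,k_t)\le2\lambda^{-1/2}K(t\lambda^{-1/2})\le2\rho_pt^{-p}\lambda^{(p-1)/2}.$$

Apply Lemma A.2 with $m_0=m_\tau$ and $\eta=(p-1)/4$. This $\eta$ is positive and smaller than both $p/3$ and $(p-1)/2$. Since $\kappa(\cdot,5k_t)\le10\kappa(\cdot,k_t)$, we obtain

$$\gamma(2^um_t,5k_t)\le C_p\rho_pt^{-p}\{2^{up/3}+a_22^{u\eta}\lambda_0^\eta\}.$$

Because $p<3$, these bounds are summable against $2^{-u}$. Therefore

$$t^pN_t(\hat f,f)\le Ct^pB_1(m_t,t)\le C_p\rho_p\{1+a_2(t/\tau)^{(p-1)/2}\},\qquad t\le\tau.\tag{3.8}$$

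For larger errors, we claim that

$$\sum_xE[|\Delta(x)|^p;\ |\Delta(x)|\ge\tau]\le C_pa_1a_2\rho_p.\tag{3.9}$$

If $\tau=V/2$, this follows from $|\Delta|\le2\tau$ and (3.8). If $\tau=\sigma$, then $m_\tau=1$, and $|\Delta|^p\le a_1\sigma^{p-2}\Delta^2$ whenever $\sigma\le|\Delta|\le V$. By (3.7) and (3.5), the left side of (3.9) is at most $Ca_1\sigma^pB_1(1,\sigma)$. So (3.8) applies again.

The bound on $W_p$ follows from (3.8) and (3.9). For $R_p$, use $N_t\le n$ for $t\le\tau/n$, and (3.8) above that level:

$$\int_0^\tau pt^{p-1}N_t(\hat f,f)\,dt\le\tau^p+C_p\rho_p(\log n+a_2).$$

Since $\tau^p\le\rho_p$ and $a_2\le\log(en)$, adding (3.9) completes the proof. $\square$

## 4. Dependent errors and general loss

Zhang (2002, Remark 5.1) related the convergence rate of isotonic regression on a chain to that of a sample mean. We now give such a relation on every order, together with a lower bound.

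Let $0<\alpha\le1/2$ and $1\le q<\infty$. Let $\mathcal E$ be the class of error laws satisfying

$$\Big(E\Big|\frac1{|A|}\sum_{x\in A}\varepsilon(x)\Big|^q\Big)^{1/q}\le\frac\sigma{|A|^\alpha}\qquad\text{for all nonempty }A\subseteq T.\tag{4.1}$$

This allows long-range dependence and infinite variance. For $0<t\le V/2$, define

$$\pi_t(m)=\min\Big\{1,\Big(\frac\sigma{tm^\alpha}\Big)^q\Big\},\qquad M(t)=\sup_{m\ge1}\pi_t(m)\kappa(m,k_t).$$

Here $\pi_t(m)$ is Markov's bound on the probability that an average of $m$ errors reaches $t$ in absolute value.

**THEOREM 4.1.** (i) *For every order and $0<t\le V/2$,*

$$c_qM(t)\le\inf_{\tilde f}\sup_{\mathcal F_V,\mathcal E}N_t(\tilde f,f)\le\sup_{\mathcal F_V,\mathcal E}N_t(\hat f,f)\le C_{\alpha,q}\log(en)M(t).\tag{4.2}$$

(ii) *Let $L:[0,\infty)\to[0,\infty)$ be nondecreasing, with $L(2t)\le DL(t)$ for some $D\ge1$ and all $t$. Then the maximum of $\sum_xEL(|\hat f(x)-f(x)|)$ over $\mathcal F_V$ and $\mathcal E$ is at most*

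$$C_{\alpha,q}D\log(en)\log(en+V/\sigma)$$

*times the minimax risk for the same loss and classes.*

**REMARK 4.1.** The estimator does not depend on $\alpha$, $q$, $\sigma$ or $L$. On a chain, with averages over the nearest points, the upper bound in (4.2) needs (4.1) only for intervals. This is condition (5.2) of Zhang (2002), without his restriction $q\ge1/(1-\alpha)$.

**PROOF OF THEOREM 4.1.** (i) Put $\beta=\alpha q$ and $m=1\vee(\sigma/t)^{1/\alpha}$. As in the proof of Theorem 2.2, convexity gives $E\xi_j(x)^q\le C_{\alpha,q}\sigma^q2^{-j\beta}$. By (3.4),

$$P\{\pm\Delta(x)\ge t\}\le C_{\alpha,q}\pi_t(2^{j^\pm(x)}).$$

For all $m'\ge1$, we have $\pi_t(m')=\pi_t(m)\min\{1,(m/m')^\beta\}$. The upper bound now follows from (3.5) and (3.6).

For the lower bound, fix any $m\ge1$ and an $(m,k_t)$-packing covering $\kappa(m,k_t)$ points. Draw $f=f_\zeta$ from Lemma A.3 with independent uniform signs. Let

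$$\varepsilon=\theta t\sum_S\zeta'_S1_S,$$

where the $\zeta_S'$ are further independent uniform signs and $\theta$ is an independent Bernoulli variable with mean $\pi$. For nonempty $A$,

$$\sum_S(|A\cap S|/|A|)^2\le\min\{1,m/|A|\}\le(m/|A|)^{2\alpha}.$$

By Khintchine's inequality, (4.1) holds if $\pi=c_q\pi_t(m)$ with $c_q\le1$ small enough.

The event $\{\theta=1,\ \zeta'_S=-\zeta_S\}$ has probability $\pi/2$. Conditionally on it, $\zeta_S$ is uniform and independent of $y$. So at each point of $S$, any estimator errs by at least $t$ with probability at least $\pi/4$. Sum over the covered points and take the supremum over $m$.

(ii) Let $t_i=2^{-i}V$, and let $I$ be the least index with $t_I\le\sigma\wedge\{V/(2n)\}$. Then $1\le I\le C\log(en+V/\sigma)$ and $M(t_I)=n$. Since $|\Delta|\le V$,

$$\sum_xEL(|\Delta(x)|)\le L(t_I)M(t_I)+D\sum_{i=1}^IL(t_i)N_{t_i}(\hat f,f).$$

By the lower bound in (4.2), each $c_qL(t_i)M(t_i)$ is at most the minimax risk for $L$. The upper bound in (4.2) finishes the proof. $\square$

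## 5. Least squares under uncorrelated errors

In this section and the next, it suffices to construct centered errors with covariance $\Sigma\le\sigma^2I$. Indeed, the equal mixture of such a law with $N(0,2\sigma^2I-\Sigma)$ satisfies (1.2), and passing to this mixture reduces a risk by at most a factor of two.

Let $\hat f^{\rm LS}$ be the Euclidean projection of $y$ onto the nondecreasing functions. The next theorem and its proof also apply to the projection onto $\mathcal F_1$.

**THEOREM 5.1.** *Let $T=\{1,\dots,\nu\}^d$, $n=\nu^d$ and $V=\sigma=1$. For each $d$ and all sufficiently large $\nu$, there are $f\in\mathcal F_1$ and errors satisfying* (1.2) *such that, for all $p\ge1$,*

$$\Big\{\frac{R_p(\hat f^{\rm LS},f)}n\Big\}^{1/p}\ge\begin{cases}c\,n^{-1/3}(\log n)^{2/3},&d=1,\\c_d\,n^{-1/(3d)},&d\ge2.\end{cases}\tag{5.1}$$

**REMARK 5.1.** For $d=1$ and $1\le p\le2$, Theorem 5.1 of Zhang (2002), with $\alpha=1/2$ and $p'=2$, bounds the left side of (5.1) by $Cn^{-1/3}(\log n)^{2/3}$ under (1.2). His logarithm is therefore exact for the LSE, although by (2.11) it is absent from the minimax risk.

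**PROOF OF THEOREM 5.1.** By Jensen's inequality, we may take $p=1$. Write $|x|=x_1+\dots+x_d$, and let $b=o(\nu)$ be a positive integer chosen below. Divide $T$ into the bands

$$\{x:5b(i-1)<|x|\le5bi\},\qquad1\le i\le I=\lceil d\nu/(5b)\rceil.$$

Put $\delta=1/(2I)$, and let $f=(2i-1)\delta$ on the $i$th band. If $u$ is nondecreasing on each band and $|u|\le\delta$, then $f+u\in\mathcal F_1$.

A *segment* is the intersection of a band with a line parallel to the first coordinate vector $e_1$. Call $x$ *central* if both $x-be_1$ and $x+be_1$ belong to its segment. The error $h=\hat f^{\rm LS}-f$ is nondecreasing on each segment. So for central $x$, $b|h(x)|$ is at most the sum of $|h|$ over the segment of $x$.

Suppose that $\varepsilon$ vanishes off the central points, and that the sum of $|\varepsilon|$ over each segment is at most $H$. Then $\langle\varepsilon,h\rangle\le(H/b)\|h\|_1$. For any $u$ as above, the projection inequality $\langle\varepsilon-h,u-h\rangle\le0$ yields

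$$\langle\varepsilon,u\rangle\le\langle\varepsilon,h\rangle+\langle h,u\rangle\le(H/b+\delta)\|h\|_1.\tag{5.2}$$

*The case $d\ge2$.* Take $b=\lceil\nu^{2/3}\rceil$. Choose $s$ uniformly from $\{1,\dots,5b\}$. At each central point with $|x|\equiv s\pmod{5b}$, let $\varepsilon(x)=\pm\sqrt{5b}$ with independent uniform signs. Put $\varepsilon=0$ elsewhere. These errors are centered, their covariance is diagonal with entries at most one, and we may take $H=\sqrt{5b}$.

In each band, the selected layer is an antichain. Let $u=-\delta$ below it, $u=\delta$ above it and $u=\delta\operatorname{sgn}(\varepsilon)$ on it. At least $n/2$ points are central for large $\nu$, so $E\langle\varepsilon,u\rangle\ge\delta Hn/(10b)$. Both $H/b$ and $\delta$ are of order $\nu^{-1/3}$. Hence (5.2) gives $E\|h\|_1\ge c_dn\nu^{-1/3}$.

*The case $d=1$.* We use the Hilbert kernel, as in the classical proofs that the Rademacher–Menshov inequality is sharp; see Kashin and Saakyan (1989). Take $b=\lceil(n\log n)^{2/3}\rceil$. Let $a(r)=1/r$ for $0<|r|\le b$, and $a(r)=0$ otherwise.

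Identify each complete band with $\{1,\dots,5b\}$. Independently in each, choose $s$ uniformly from $\{2b+1,\dots,3b\}$ and an independent uniform sign $\zeta$, and put

$$\varepsilon(x)=\zeta\sqrt b\,a(x-s)/4.$$

Put $\varepsilon=0$ on an incomplete band. These errors are centered and supported on central points. The classical bound $|\sum_{r=1}^b\sin(r\theta)/r|\le2$ shows that the Fourier transform of $a$ is bounded by $4$. By Parseval's identity, for a vector $v$ on one band,

$$E\langle v,\varepsilon\rangle^2=\frac1{16}\sum_{s=2b+1}^{3b}\langle v,a(\cdot-s)\rangle^2\le\|v\|_2^2.$$

Thus the covariance is at most the identity. We may take $H=(\sqrt b/2)\sum_{r=1}^b1/r$.

Let $u(x)=\delta\operatorname{sgn}(x-s)$ on complete bands with $\zeta=1$, and $u=0$ elsewhere. Then $E\langle\varepsilon,u\rangle=\delta H\lfloor n/(5b)\rfloor/2$. Both $H/b$ and $\delta$ are of order $n^{-1/3}(\log n)^{2/3}$, so (5.2) gives (5.1). $\square$

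## 6. Limits of the Gaussian comparison

The first result shows that the logarithm in (2.8) is necessary and that (1.5) fails at $p=3$.

**PROPOSITION 6.1.** *Let $T$ be a chain, $\sigma=1$ and $V=2$. Then $N_1^*\le W_3^*\le C$. However, for every estimator $\tilde f$, the supremum of $N_1(\tilde f,f)$ over $\mathcal F_2$ and errors satisfying* (1.2) *is at least $(J+1)/100$.*

**PROOF.** For Gaussian errors, $E\xi_j(x)^4\le C4^{-j}$. By (3.4), (3.5) and $\gamma(m,k)\le mk$,

$$N_t(\hat f,f)\le CB_2(m_t,t)\le Ct^{-3},\qquad t\le1.$$

Since $|\hat f-f|\le2$, this proves $W_3^*\le C$.

Now let $r$ be the supremum of $N_1(\tilde f,f)$ over $\mathcal F_2$ and centered errors with covariance at most the identity. For $0\le j\le J$, let $A_j$ consist of the last $2^j$ points, and let $g_j=2\cdot1_{A_j}$. Taking $f=g_j$ and $\varepsilon=0$ shows that, on input $g_j$, the estimate exceeds $1$ at $2^j-r$ points or more.

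Next take $f=0$. Let $\varepsilon$ equal each of $g_j$ and $-g_j$ with probability $2^{-j}/48$, and zero with the remaining probability. The vectors $2^{-j/2}1_{A_j}$ have Gram matrix $(2^{-|i-j|/2})$, whose row sums are less than $6$. Hence

$$E\langle v,\varepsilon\rangle^2=\frac16\sum_j\langle v,2^{-j/2}1_{A_j}\rangle^2\le\|v\|_2^2.$$

It follows that $r\ge\sum_j2^{-j}(2^j-r)/48\ge(J+1)/48-r/24$, so $r\ge(J+1)/50$. The mixture described in Section 5 completes the proof. $\square$

The second result applies to the unimodal functions with values in $[0,1]$, and to the functions with total variation at most $2$. Under normality, both classes have minimax mean squared error of order $n^{-2/3}$; see Chatterjee and Lafferty (2019), Mammen and van de Geer (1997) and Donoho and Johnstone (1998).

**PROPOSITION 6.2.** *Let $T$ be a chain and $\sigma=1$. Let $\mathcal G$ contain zero and the indicators of all intervals. The minimax value of $R_2$ over $\mathcal G$ and errors satisfying* (1.2) *is at least $\lfloor\sqrt n\rfloor/12$.*

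**PROOF.** Put $b=\lfloor\sqrt n\rfloor$, and choose $b$ disjoint intervals $A_1,\dots,A_b$ of length $b$. Let $r$ be the maximum risk of $\tilde f$ over $\mathcal G$ and centered errors with covariance at most the identity. Zero errors give $\|\tilde f(1_{A_i})-1_{A_i}\|_2^2\le r$ for each $i$.

The uniform law on the $2b$ vectors $\pm1_{A_i}$ also has covariance at most the identity. With $f=0$, it gives $b^{-1}\sum_i\|\tilde f(1_{A_i})\|_2^2\le2r$. Average the inequality

$$b\le2\|\tilde f(1_{A_i})-1_{A_i}\|_2^2+2\|\tilde f(1_{A_i})\|_2^2$$

over $i$ to obtain $b\le6r$. The mixture described in Section 5 completes the proof. $\square$

## APPENDIX

This appendix contains the three combinatorial lemmas used above. The function $\kappa$ is nondecreasing in both arguments and unchanged when the order is reversed. It lies between $1$ and $n$, and it equals $n$ if $m\ge n$ or $k\ge n$.

**LEMMA A.1.** *For real $m,k,\lambda\ge1$,*

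$$\kappa(m,\lambda k)\le2\lambda\kappa(m,k),\qquad\kappa(\lambda m,k)\le6\kappa(m,\lambda k).$$

**PROOF.** From an $(m,\lambda k)$-packing, keep the $\lfloor k\rfloor$ labels that cover the most points, and renumber them in order. The retained fraction is at least $\lfloor k\rfloor/(\lambda k)\ge1/(2\lambda)$. This proves the first inequality.

For the second, let $s=\lceil2\lambda\rceil\le3\lambda$. List each cell $S$ of a $(\lambda m,k)$-packing along a linear extension of the order. Cut the list into at most $s$ consecutive pieces of size at most $\lfloor m\rfloor$. The pieces are convex. Giving the $i$th piece the label $s(\ell(S)-1)+i$ produces an $(m,3\lambda k)$-packing of the same points. By the first inequality, $\kappa(m,3\lambda k)\le6\kappa(m,\lambda k)$. $\square$

The next lemma connects the upper and lower bounds. Its proof extracts many mutually incomparable sets from an order with few comparable pairs. For related extremal questions, see Fox (2006).

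**LEMMA A.2.** *For $\eta>0$, $k\ge1$ and $1\le m_0\le m$,*

$$\gamma(m,k)\le C_\eta\sup_{m_0\le m'\le m}\Big(\frac m{m'}\Big)^\eta\kappa(m',k)+C\log\{e(m_0\wedge n)\}\Big(\frac m{m_0}\Big)^\eta\kappa(m_0,k).\tag{A.1}$$

**PROOF.** We first show that, for $m\ge1$ and every integer $r\ge1$,

$$\gamma(m,k)\le Cr\,\kappa(m,k)+2\gamma(2^{-r}m,k).\tag{A.2}$$

By symmetry, it suffices to bound $\gamma^-$. Let $\chi$ attain the maximum in (2.2), and let $X$ be the set of points counted there. Write $z\sqsubseteq x$ if $z\preceq x$ and $\chi(z)=\chi(x)$. The set $X$ is closed under taking $\sqsubseteq$-predecessors, and it contains at most $m|X|$ pairs $z\sqsubseteq x$.

Let $H$ consist of the points of $X$ with more than $2m$ $\sqsubseteq$-successors in $X$. Then $|H|\le|X|/2$, and $H$ is also closed under taking $\sqsubseteq$-predecessors. Put $Y=X\setminus H$ and

$$D(x)=\#\{z\in Y:z\sqsubseteq x\}\in[1,m],\qquad x\in Y.$$

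The map $\chi-1_H$ is again a $k$-coloring. Under it, each $x\in Y$ has a positive color and exactly $D(x)$ predecessors of that color. Therefore

$$\#\{x\in Y:D(x)\le2^{-r}m\}\le\gamma(2^{-r}m,k).\tag{A.3}$$

The remaining points of $Y$ lie in the $r$ sets

$$Y_M=\{x\in Y:M/2<D(x)\le M\},\qquad M=2^{-i}m,\quad0\le i<r.$$

Fix a nonempty $Y_M$, so that $M\ge1$. Mark the points of $Y$ independently, each with probability $1/M$. For a marked point $s$, let $S_s$ be the set of $x\in Y_M$ whose only marked $\sqsubseteq$-predecessor is $s$. Give $S_s$ the label $\chi(s)$. The nonempty sets $S_s$ form a $(2m,k)$-packing, for the following reasons.

- They are disjoint, and $|S_s|\le2m$ because $s\notin H$.
- Suppose $x\preceq v\preceq z$ with $x,z\in S_s$. Then $x\sqsubseteq v\sqsubseteq z$, and the closure properties of $X$ and $H$ give $v\in Y$. Also $D(x)\le D(v)\le D(z)$, and $s$ is the only marked $\sqsubseteq$-predecessor of $v$. Thus $v\in S_s$, and $S_s$ is convex.
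- Suppose $x\in S_s$, $z\in S_{s'}$ and $x\preceq z$. If the colors agree, then $s\sqsubseteq z$, so $s=s'$. Otherwise $\chi(s)<\chi(s')$.

A point $x\in Y_M$ is covered with probability

$$\frac{D(x)}M\Big(1-\frac1M\Big)^{D(x)-1}\ge\frac1{2e},$$

where $0^0=1$. Hence $|Y_M|\le2e\,\kappa(2m,k)\le C\kappa(m,k)$, by Lemma A.1. Together with (A.3) and $|X|\le2|Y|$, this proves (A.2).

Taking $m=m_0$ and $r=\lfloor\log_2m_0\rfloor+1$ in (A.2) makes its last term vanish. Since $\gamma=\kappa=n$ when $m_0\ge n$, we obtain

$$\gamma(m_0,k)\le C\log\{e(m_0\wedge n)\}\kappa(m_0,k).\tag{A.4}$$

Now take $r=\lceil2/\eta\rceil$, and let $I$ be the largest integer with $2^{-rI}m\ge m_0$. Iterating (A.2) gives

$$\gamma(m,k)\le Cr\sum_{i=0}^I2^i\kappa(2^{-ri}m,k)+2^{I+1}\gamma(m_0,k).$$

We have $2^i\le2^{-i}(2^{ri})^\eta$ and $2^I\le(m/m_0)^\eta$. These bounds and (A.4) prove (A.1). $\square$

**LEMMA A.3.** *Let $0<t\le V/2$. For every $(m,k_t)$-packing, there is a function $f_0$ such that*

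$$f_\zeta=f_0+t\sum_S\zeta_S1_S$$

*belongs to $\mathcal F_V$ for every choice of signs $\zeta_S\in\{-1,1\}$, one for each cell.*

**PROOF.** On a cell $S$, put $f_0=(2\ell(S)-1)t$. At an uncovered point $x$, let $f_0(x)$ be $2t$ times the largest label of a cell containing a predecessor of $x$, or zero if there is no such cell. On $S$, the value of $f_\zeta$ is either $2t(\ell(S)-1)$ or $2t\ell(S)$. In particular, $0\le f_\zeta\le2tk_t=V$ everywhere.

Let $x\preceq z$. If $z$ is uncovered, then $f_\zeta(x)\le f_\zeta(z)$ by the definition of $f_0(z)$. If both points are covered, they either share a cell or have strictly increasing labels, and the inequality holds again.

Finally, suppose $x$ is uncovered and $z\in S'$. By convexity, $S'$ contains no predecessor of $x$. So every cell containing a predecessor of $x$ has label at most $\ell(S')-1$. Hence $f_\zeta(x)\le2t(\ell(S')-1)\le f_\zeta(z)$. $\square$
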